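# Odd or Even: What Quantized Epoch-SGD Converges to with a Fixed Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Epoch-SGD (QESGD) keeps the offset of the parameter from an epoch center on a $b$-bit grid. Its convergence proof needs $b$ to grow without bound, although the method is run with $b$ fixed. In this paper, we show that with a fixed grid its behavior is decided by the parity of the number of levels. On the usual signed grid of $2^b$ levels, with the original schedule, any limit solves $\nabla F+\theta\,\mathbb E|\nabla f_i|=0$ with $\theta\sim3\cdot4^{-b}$. For the squared distance loss, this is an expectile of the data instead of the mean. Deleting the lowest level removes the bias. Three levels then give the optimal rate $O(1/T)$ from $T$ stochastic gradients in $O(\sqrt T)$ epochs, for every dimension and condition number. Lower bounds over all predetermined schedules with learning rates at most $1/L$ show that the best rate after $t$ epochs is $1/t^2$ for an odd number of levels and $1/t$ for an even number.

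## 1. Introduction

Training a model usually amounts to solving

$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_i f_i(w),$$

where $f_i$ is the loss on instance $i$. The index is drawn from a fixed distribution, for example the uniform one on a training set. When $F$ is strongly convex, stochastic gradient descent (SGD) reaches error $O(1/T)$ with $T$ gradients (Rakhlin et al., 2012; Hazan and Kale, 2014), and this order is optimal (Agarwal et al., 2012).

Quantization lowers the communication and storage cost of SGD. Unbiased quantization of gradients keeps the rate (Alistarh et al., 2017; Wen et al., 2017). Broadcasts can also be compressed when the server updates an exact model at every step (Philippenko and Dieuleveut, 2021). Rounding the parameter itself is harder, because the rounding errors accumulate. On a fixed grid they leave an error floor (Li et al., 2017; Nikdan et al., 2026), which averaging removes for quadratic losses (Yang et al., 2019). Bit centering (De Sa et al., 2018) removes the floor by moving and shrinking the grid. Its guarantee uses full gradients and about $\log_2(\kappa\sqrt d)$ bits, where $\kappa$ is the condition number.

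QESGD (Zhao, Gao and Li, 2019) applies bit centering to Epoch-SGD, with no control variate. With learning rates $\eta_t\asymp1/t$ and epoch lengths $K_t\asymp t$, its authors prove error $O(1/t)$ after $t$ epochs using $b_t=\log_2\sqrt{\kappa dK_t}$ bits. They note that $b_t$ grows slowly, and their experiments keep it constant. What the algorithm converges to when $b$ is never increased does not seem to have been asked.

The closest phenomenon we know occurs in analog training. There, an asymmetric device response biases SGD through the mean absolute gradient. Tiki-Taka and residual learning avoid this bias, at rate $O(T^{-1/2})$ in squared gradient norm, when an auxiliary array is symmetric at zero (Gokmen and Haensch, 2020; Wu et al., 2024, 2025). Those analyses concern continuous states with smooth response functions, whereas QESGD is unbiased except at the two ends of a finite grid. The spare negative level of signed integers is also known to matter in post-training quantization, where discarding it is a standard option (Colbert et al., 2026).

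In this paper, we analyze QESGD with a fixed number $N$ of levels. For even $N$, we find the equation satisfied by its limit. We also find, to within an additive one, the condition number at which that equation can lose its solution. For odd $N$, including $N=3$, we prove error $O(1/t^2)=O(1/T)$ with $\eta_t\asymp1/t$ and $K_t\asymp t$. This squares the rate of Zhao et al. while using two bits. Unlike the guarantees above for rounded parameters, it needs no quadratic structure, full gradients or growing bit width. Finally, we prove that the exponents $2$ for odd $N$ and $1$ for even $N$ are optimal. Asymptotically, three levels are therefore quadratically faster per epoch than 256.

## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm and $x_\pm=\max\{\pm x,0\}$. The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise. The *mean absolute gradient* $a(w)\in\mathbb R^d$ has coordinates $a_j(w)=\mathbb E_i|\partial_jf_i(w)|$.

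**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\sup_i\|\nabla f_i(0)\|<\infty$.

**Assumption 2.** Each $f_i$ is convex, and $F$ is $\mu$-strongly convex with minimizer $w^*$. We set $\kappa=L/\mu$.

**Assumption 3.** There are $\sigma>0$ and $\rho\ge1$ such that $|\partial_jf_i(w)-\partial_jF(w)|\le\sigma$ and $a_j(w)\ge\sigma/\rho$ for all $i,j,w$.

We bound the noise because a strongly convex function cannot have a bounded gradient on $\mathbb R^d$. The lower bound on $a_j$ can always be enforced by adding an independent random sign times $\sigma$ to each gradient coordinate. This leaves $F,L,\mu$ unchanged, doubles $\sigma$ and gives $\rho=2$.

Under Assumptions 1 and 2, Jensen's inequality, co-coercivity of each $\nabla f_i$ and strong convexity give

$$\|a(w)-a(w')\|^2\le L\langle\nabla F(w)-\nabla F(w'),w-w'\rangle\le\kappa\|\nabla F(w)-\nabla F(w')\|^2.\tag{1}$$

### 2.1 Quantization

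Fix $N\ge3$ and let $\Lambda=\{-\lfloor N/2\rfloor,\dots,\lceil N/2\rceil-1\}$. For $N=2^b$ this is the grid of Zhao et al. For odd $N$ it is symmetric. The quantizer is

$$Q_\delta(x)=\Pi\big(\delta\lfloor x/\delta+U\rfloor\big),$$

where $U$ is uniform on $[0,1)$ and $\Pi$ projects onto the convex hull of $\delta\Lambda$. Thus $\mathbb EQ_\delta(x)=\Pi(x)$. The coordinates of a vector are quantized independently.

For $s\in[-1,1]$, let $\pi_s$ be the distribution on $\Lambda$ proportional to $\big(\frac{1-s}{1+s}\big)^y$, defined by continuity at $s=\pm1$. Let $\Phi(s)$ be its mean.

**Lemma 1.** *$\Phi$ is strictly decreasing and has a zero $-\theta$. If $N$ is odd, then $\theta=0$. If $N$ is even, then $\theta\in(0,1/N)$ solves*

$$N\coth(N\operatorname{artanh}\theta)=1+1/\theta,$$

*and $\theta\sim3/N^2$ as $N\to\infty$. In both cases,*

$$c\min\{N^2|s+\theta|,N\}\le|\Phi(s)|\le C\min\{N^2|s+\theta|,N\}.\tag{2}$$

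**Proof.** Differentiation gives $-\Phi'(s)=2\operatorname{Var}(\pi_s)/(1-s^2)>0$. For odd $N$, symmetry gives $\Phi(0)=0$. For even $N$, summing the geometric series gives

$$2\Phi(-\tanh x)=N\coth Nx-\coth x-1.\tag{3}$$

If $\tanh x=1/N$, then $Nx\le4\operatorname{artanh}\frac14$, so $\coth Nx\ge\frac{706}{544}>\frac54$. Hence $\Phi(-1/N)>0>\Phi(0)=-\frac12$.

For $|s|\le2/N$, the weights of $\pi_s$ are within a constant factor of uniform, so $-\Phi'(s)\asymp N^2$. This proves (2) for $|s+\theta|\le1/N$. Monotonicity and $|\Phi|\le N$ give the remaining range. For even $N$, (2) at $s=0$ shows $\theta\asymp N^{-2}$, and expanding (3) gives the constant $3$. ∎

For $b=2,4,8$ bits, $\theta$ is about $0.207$, $0.0118$ and $4.6\cdot10^{-5}$.

### 2.2 QESGD and Motivation

A *schedule* is a deterministic sequence $(\eta_t,\delta_t,K_t)$ with $\eta_t,\delta_t>0$ and $K_t\ge2$.

> **Algorithm 1: QESGD (Zhao et al., 2019) with $N$ levels**
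>
> Given $w_0$, for $t=0,1,2,\dots$:
> 1. Set $z_0=0$.
> 2. For $k=0,\dots,K_t-1$, draw a fresh index $i$ and set $z_{k+1}=Q_{\delta_t}\big(z_k-\eta_t\nabla f_i(w_t+z_k)\big)$.
> 3. Set $w_{t+1}=w_t+\bar z$, where $\bar z=\frac1{K_t}\sum_{k<K_t}z_k$.

Freezing $b$ in the parameter choice recommended by Zhao et al. gives

$$\eta_t\asymp t^{-1},\qquad K_t\asymp t,\qquad\delta_t\asymp t^{-1/2}.\tag{4}$$

Their analysis views an epoch as approximately minimizing $F$ over the grid. With $N$ fixed, rounding noise eventually spreads the offset over the whole grid, so this view no longer applies. The gradient survives as a tilt in the distribution of the offset, and the average $\bar z$ measures that tilt.

## 3. QESGD with a Fixed Number of Bits

Define

$$H(w)=\nabla F(w)+\theta a(w),\qquad s_j(w)=\partial_jF(w)/a_j(w).$$

When $a_j>0$ we have $s_j+\theta=H_j/a_j$, so $\Phi(s_j)$ has the sign of $-H_j$. The next lemma shows that an epoch moves coordinate $j$ by about $\delta\Phi(s_j)$. It uses the Poisson equation method for Markov noise (Benveniste et al., 1990).

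Consider one epoch with center $w$ and parameters $\eta,\delta,K$. Put

$$\lambda=\frac\eta\delta,\qquad\Gamma_{k,j}=\mathbb E_i|\partial_jf_i(w+z_k)-\partial_jf_i(w)|,\qquad\Gamma_j=\frac1K\sum_{k<K}\Gamma_{k,j}.$$

Assumption 1 gives $\|\Gamma\|\le LN\delta\sqrt d$.

**Lemma 2.** *Fix $j$ with $a_j=a_j(w)>0$. Suppose $\lambda|\partial_jf_i|\le1$ on $w+\delta\Lambda^d$ for all $i$. Then $\bar z_j/\delta=\Phi(s_j(w))+M_j+R_j$, where $\mathbb EM_j=0$ and*

$$\mathbb EM_j^2\le\frac{N^4(a_j+\mathbb E\Gamma_j)}{\lambda Ka_j^2},\qquad|R_j|\le\frac1{a_j}\Big(N^2\Gamma_j+\frac{N^3}{\lambda K}\Big).$$

**Proof.** Write $s=s_j(w)$ and $y_k=z_{k,j}/\delta$. Given the past, $y_k$ attempts one step up with probability $\lambda\mathbb E_i(\partial_jf_i(w+z_k))_-$, and one step down with probability $\lambda\mathbb E_i(\partial_jf_i(w+z_k))_+$. Attempts to leave $\Lambda$ are blocked. These probabilities differ from $\lambda a_j\frac{1-s}2$ and $\lambda a_j\frac{1+s}2$ by at most $\lambda\Gamma_{k,j}$ in total.

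Let $Y$ be the blocked continuous-time walk with up rate $\frac{1-s}2$ and down rate $\frac{1+s}2$. Its stationary law is $\pi_s$. Its generator maps

$$\psi(y)=\int_0^\infty\big(\mathbb E_yY_\tau-\Phi(s)\big)\,d\tau$$

to $\Phi(s)-y$.

Two copies started at $y$ and $y+1$ with common attempts stay at distance one until they merge. Hence $\psi(y+1)-\psi(y)$ is their mean merging time. This is the mean exit time from $\{1,\dots,N-1\}$ of a nearest-neighbor walk with total rate one. Label the positions so that its drift is nonnegative. Its square then has drift at least one, so the mean exit time is at most $N^2$. Thus $\psi$ is $N^2$-Lipschitz and varies by at most $N^3$.

It follows that

$$\psi(y_{k+1})-\psi(y_k)=\lambda a_j(\Phi(s)-y_k)+\lambda r_k+m_k,$$

where $|r_k|\le N^2\Gamma_{k,j}$ and $m_k$ is a martingale difference with conditional variance at most $N^4\lambda(a_j+\Gamma_{k,j})$. Sum over $k<K$ and divide by $\lambda Ka_j$. ∎

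We can now identify the possible limits. No convexity is needed.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\delta_t\to0$, $\sum_t\delta_t=\infty$, $\eta_t/\delta_t\to0$ and $\eta_tK_t/\delta_t\to\infty$, as is the case in (4). Almost surely, if $w_t$ converges, then its limit is a zero of $H$.*

**Proof.** Let $\bar y_t=(w_{t+1}-w_t)/\delta_t$, which is bounded, and let $B_t=\sum_{l\le t}\delta_l$. Since $\sum_t\delta_t^2/B_t^2<\infty$, the martingale strong law gives

$$B_t^{-1}\sum_{l\le t}\delta_l\big(\bar y_l-\mathbb E[\bar y_l\mid w_l]\big)\to0\quad\text{almost surely}.$$

On this event, suppose $w_t\to w$ and $H_j(w)\ne0$. Then $a_j(w)>0$, and Lemma 2 applies for all large $t$. It gives $\mathbb E[\bar y_{t,j}\mid w_t]\to\Phi(s_j(w))\ne0$. So $w_{t+1,j}/B_t$ has a nonzero limit, which contradicts the convergence of $w_t$. ∎

For even $N$, these schedules can therefore converge to a stationary point of $F$ only if the stochastic gradient vanishes there almost surely. For $f_i(w)=\frac12\|w-x_i\|^2$, the equation $H_j=0$ reads

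$$(1+\theta)\,\mathbb E_i(w_j-x_{ij})_+=(1-\theta)\,\mathbb E_i(x_{ij}-w_j)_+.$$

Its solution is the expectile of level $(1-\theta)/2$ (Newey and Powell, 1987). With two bits, the level is $0.397$.

**Proposition 4.** *Under Assumptions 1 and 2, if $\theta^2\kappa<1$, then $H$ has a unique zero $w^\circ$, and*

$$\frac{\theta\|a(w^*)\|}{1+\theta\sqrt\kappa}\le\|\nabla F(w^\circ)\|\le\frac{\theta\|a(w^*)\|}{1-\theta\sqrt\kappa}.$$

*For every even $N$, there is a quadratic problem with two instances and $\kappa=\theta^{-2}+1$ on which $H$ has no zero. On that problem, QESGD with (4) converges with probability zero.*

**Proof.** By (1) and strong convexity,

$$\langle H(w)-H(w'),w-w'\rangle\ge(1-\theta\sqrt\kappa)\mu\|w-w'\|^2.$$

Since $H$ is Lipschitz, $w\mapsto w-\tau H(w)$ is a contraction for small $\tau>0$. This gives $w^\circ$. The bounds follow from $\nabla F(w^\circ)=-\theta a(w^\circ)$ and $\|a(w^\circ)-a(w^*)\|\le\sqrt\kappa\|\nabla F(w^\circ)\|$.

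For the example, take $d=2$ with rotated coordinates $x=(w_1+w_2)/\sqrt2$ and $y=(w_1-w_2)/\sqrt2$. Let $f_\pm=\frac12(\theta x\pm y)^2\mp y$ be equally likely. Then $L=1+\theta^2$, $\mu=\theta^2$ and $\partial_yf_\pm=y\pm(\theta x-1)$. Since $a_1+a_2\ge\sqrt2\,\mathbb E|\partial_yf_\pm|$,

$$(H_1+H_2)/\sqrt2\ge\theta^2x+\theta|\theta x-1|\ge\theta>0.$$

Theorem 3 gives the last claim. ∎

## 4. Convergence analysis

A step on a finite grid cannot grow with the gradient. To handle this we use an exponential potential, in the spirit of Hajek (1982).

Let $X$ be $L$-smooth and $\mu$-strongly convex with minimum value zero. Given $S>0$, put

$$x_0=\frac{S^2}{2\mu},\qquad r=\sqrt{1+X/x_0},\qquad V=2x_0(r-1)e^r=\frac{2Xe^r}{1+r}\ge X.\tag{5}$$

**Lemma 5.** *Fix $w$ and let $p=\nabla X(w)$. Let $\Delta=v+\zeta$ be a random step with $v$ deterministic, and set $D=-\langle p,v\rangle$. Suppose that $\gamma>0$, $L\gamma\sqrt d\le\varepsilon$ and, for some $A\ge1$,*

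$$D\ge\frac{\gamma\|p\|^2}{A(1+\|p\|/S)},\qquad L\|v\|^2\le A\varepsilon D,\qquad\|v\|,\|\Delta\|\le A\gamma S\sqrt d,$$

$$\|\mathbb E\zeta\|\le A\gamma\varepsilon S,\qquad L\,\mathbb E\|\zeta\|^2\le A\gamma\varepsilon^2S^2.$$

*There are $c,C$ depending only on $A$ such that, if $\varepsilon\le c$,*

$$\mathbb EV(w+\Delta)\le(1-c\mu\gamma)V(w)+C\gamma\varepsilon^2S^2.$$

**Proof.** Let $Z=\langle p,\Delta\rangle+\frac L2\|\Delta\|^2$, so that $X(w+\Delta)\le X(w)+Z$. We have $\|p\|^2\le2Lx_0r^2$, and both $L\|\Delta\|^2$ and $L\|v\|^2$ are at most $C\varepsilon^2x_0$. Hence $|Z|$ and $D$ are at most $C\varepsilon x_0r$. For small $\varepsilon$, adding $Z$ to $X$ raises $r$ by at most $\frac12$.

As a function of $X$, the potential has derivative $e^r$ and increasing second derivative $e^r/(2x_0r)$. Taylor's theorem gives

$$V(w+\Delta)\le V(w)+e^r\Big(Z+\frac{Z^2}{x_0r}\Big).$$

The bounds above also give

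$$\frac{Z^2}{x_0r}\le C\big(\varepsilon D+rL\|\zeta\|^2+L\|\Delta\|^2\big),\qquad L\|\Delta\|^2\le2A\varepsilon D+2L\|\zeta\|^2.$$

Therefore

$$\mathbb E\Big(Z+\frac{Z^2}{x_0r}\Big)\le-(1-C\varepsilon)D+A\gamma\varepsilon S\|p\|+Cr\gamma\varepsilon^2S^2.$$

Since $\|p\|^2\ge2\mu X$, we have $r^2\le1+\|p\|^2/S^2$. If $\|p\|\ge S$, then $D\ge\gamma S\|p\|/(2A)$, and the last two terms are at most $C\varepsilon D$. If $\|p\|<S$, then $r\le\sqrt2$ and $D\ge\gamma\|p\|^2/(2A)$, and they are at most $D/4+C\gamma\varepsilon^2S^2$. In both cases,

$$\mathbb EV(w+\Delta)\le V(w)-\tfrac12e^rD+C\gamma\varepsilon^2S^2.$$

Finally, $u^2/(1+u/S)$ increases in $u\ge0$, so $D\ge2\mu\gamma X/(A(1+r))$. Hence $e^rD\ge\mu\gamma V(w)/A$. ∎

For QESGD, we define $V$ by (5) with

$$X(w)=F(w)-F(w^\circ)-\langle\nabla F(w^\circ),w-w^\circ\rangle,\qquad S=\sigma/N.$$

For odd $N$ we have $w^\circ=w^*$, and $X$ is the excess loss. We also put

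$$\gamma_t=\frac{N^2\delta_t}\sigma,\qquad J_t=\frac{\sigma\eta_tK_t}{\delta_t},\qquad\varepsilon_t=\rho\sqrt d\Big(L\gamma_t+\frac{N^2}{J_t}\Big).$$

Here $\gamma_t$ acts as the step size of a whole epoch, and $J_t$ measures how many grid moves the epoch contains.

**Theorem 6.** *There are absolute constants $c_1,c_2,C$ with the following property. Let Assumptions 1–3 hold, and suppose*

$$\theta^2\kappa(d+\rho)\le c_1,\tag{6}$$

*which is automatic for odd $N$. If $5\sigma\eta_t\le\delta_t$ and $\varepsilon_t\le c_1$, then*

$$\mathbb E[V(w_{t+1})\mid w_t]\le(1-c_2\mu\gamma_t)V(w_t)+C\gamma_t\varepsilon_t^2\sigma^2/N^2.$$

**Proof.** Drop the index $t$. Let $\phi_j=\Phi(s_j(w))$, $v=\delta\phi$ and $\zeta=\bar z-v$. We check the conditions of Lemma 5 with an absolute $A$. Since $N\delta=\gamma S$, both $\|v\|$ and $\|\bar z\|$ are at most $\gamma S\sqrt d$.

*Noise.* On the grid, $\nabla F$ differs from $\nabla F(w)$ by at most $LN\delta\sqrt d\le\varepsilon S/\rho\le\sigma$. If $|\partial_jF(w)|\le3\sigma$, then $|\partial_jf_i|\le5\sigma$ on the grid, and Lemma 2 applies. It gives

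$$|R_j|\le\rho N^2\Gamma_j/\sigma+\rho N^3/J.$$

Otherwise, all $\partial_jf_i$ have the same sign and magnitude at least $\sigma$ on the grid. Then $s_j=\pm1$, and $\phi_j$ is an endpoint of $\Lambda$. The coordinate moves only toward that endpoint, with probability at least $\lambda\sigma$ per step. Its arrival time is dominated by a sum of $N$ geometric variables, so it has $L^2$ norm at most $\sqrt2N/(\lambda\sigma)$. We take $M_j=0$ and $R_j=\bar z_j/\delta-\phi_j$, whose $L^2$ norm is at most $\sqrt2N^2/J\le\rho N^3/J$.

Thus $\zeta=\delta(M+R)$ with $\mathbb EM=0$. Summing over coordinates and using $\|\Gamma\|\le LN\delta\sqrt d\le\sigma/\rho$ gives

$$\delta^2\,\mathbb E\|R\|^2\le\gamma^2\varepsilon^2S^2,\qquad L\delta^2\,\mathbb E\|M\|^2\le\frac{2L\gamma^2\sigma^2\rho d}J\le\gamma\varepsilon^2S^2.$$

As $L\gamma\le1$, both conditions on $\zeta$ hold.

*Drift.* We have $p=\nabla F(w)-\nabla F(w^\circ)$ and $H-p=\theta(a(w)-a(w^\circ))$. By (1) and (6),

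$$\|H-p\|\le\theta\sqrt\kappa\|p\|\le\|p\|/2.$$

Moreover $a_j\le\sigma+|\partial_jF|\le\sigma+|H_j|+\theta a_j$, so $\sigma/\rho\le a_j\le2(\sigma+|H_j|)$. Let $P=-\langle H,\phi\rangle=\sum_j|H_j||\phi_j|$. Then (2) gives

$$P\ge\frac{cN^2\|p\|^2}{\sigma+N\|p\|},\qquad\|\phi\|^2\le\frac{CN^2\rho}\sigma P.\tag{7}$$

If $\|p\|\le S$, these imply $\|p\|\|\phi\|\le C\sqrt\rho\,P$. If $\|p\|>S$, the first bound and $\|\phi\|\le N\sqrt d$ imply $\|p\|\|\phi\|\le C\sqrt d\,P$. By (6),

$$|\langle H-p,\phi\rangle|\le C\theta\sqrt{\kappa(d+\rho)}\,P\le P/2.$$

Hence $D\ge\delta P/2$. Now (7) gives $D\ge c\gamma\|p\|^2/(1+\|p\|/S)$ and $L\|v\|^2\le CL\gamma\rho D\le C\varepsilon D$. ∎

We turn to the choice of parameters, beginning with the original schedule.

**Corollary 7.** *Under Assumptions 1–3 and (6), the schedule (4) gives $w_t\to w^\circ$ almost surely and $\mathbb E\|w_t-w^\circ\|^2=O(1/t)$. For even $N$,*

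$$F(w^\circ)-F(w^*)\ge\frac{\theta^2\|a(w^*)\|^2}{8L}>0.$$

**Proof.** Constants here may depend on the problem and the schedule. Each $w_t$ is bounded, and $\gamma_t\asymp\varepsilon_t\asymp\eta_t/\delta_t\asymp t^{-1/2}$. For large $t$, Theorem 6 gives

$$\mathbb E[V(w_{t+1})\mid w_t]\le(1-ct^{-1/2})V(w_t)+Ct^{-3/2}.$$

Induction yields $\mathbb EV(w_t)=O(1/t)$. The sequence $V(w_t)+C\sum_{l\ge t}l^{-3/2}$ is eventually a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. Now use $V(w)\ge\frac\mu2\|w-w^\circ\|^2$. The last claim follows from Proposition 4 and $\|\nabla F\|^2\le2L(F-F(w^*))$. ∎

So the signed grid keeps the rate $1/t$, but converges to the wrong point. On a symmetric grid the limit is correct, and shrinking the grid faster improves the rate.

**Corollary 8.** *Let $N\ge3$ be odd and let Assumptions 1–3 hold. For suitable absolute constants $C_0,C_1$, set $t_0=\lceil C_1\rho\kappa\sqrt d\,\rceil$ and*

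$$\eta_t=\frac{C_0}{\mu N^2(t+t_0)},\qquad\delta_t=5\sigma\eta_t,\qquad K_t=\Big\lceil\frac1{L\eta_t}\Big\rceil.$$

*Then*

$$\mathbb EF(w_t)-F(w^*)\le V(w_0)\Big(\frac{t_0}{t+t_0}\Big)^3+\frac{C\rho^2\kappa^2d\sigma^2}{\mu N^2(t+t_0)^2}.$$

*The last term is at most $C\rho^2\kappa d\sigma^2/(\mu T)$, where $T=K_0+\dots+K_{t-1}$.*

**Proof.** Here $\gamma_t=5N^2\eta_t$ and $J_t=K_t/5$. So $\varepsilon_t\le2\rho\sqrt dL\gamma_t\le c_1$ when $C_1$ is large. Take $C_0=3/(5c_2)$, and write $n=t+t_0$ and $u_t=\mathbb EV(w_t)$. Theorem 6 gives

$$u_{t+1}\le\Big(1-\frac3n\Big)u_t+\frac B{n^3},\qquad B=\frac{C\rho^2\kappa^2d\sigma^2}{\mu N^2}.$$

Since $(1-k/n)n^{-k}\le(n+1)^{-k}$ for $k=2,3$, induction gives $u_t\le u_0(t_0/n)^3+B/n^2$. Finally, $T\le2t/(L\eta_t)\le CN^2n^2/\kappa$. ∎

Up to the factor $\rho^2$, the leading term has the order of the usual last-iterate bound for full-precision SGD with gradient second moment $d\sigma^2$ (Rakhlin et al., 2012). The coefficient $V(w_0)$ is exponential in $r(w_0)$, but a warm-up removes it. If the parameters of epoch $0$ are first used for $\lceil t_0r(w_0)\rceil$ extra epochs, the same recursion gives $\mathbb EV\le x_0+B/t_0^2\le CB/t_0^2$. The first term is then absorbed by the second.

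Clipping is essential to this rate. Run the same $\eta_t,K_t$ without quantization on $f_i(w)=w^2/2+\xi_iw$, where the $\xi_i$ are random signs. A constant fraction of the samples of an epoch then enter $w_{t+1}$ with weight of order $1/K_t$, so the error is at least of order $1/t$. A narrow grid prevents each epoch from overwriting the earlier ones.

An even grid can still converge to $w^*$ if its epochs are too short for clipping to matter near the optimum. The method then reduces to gradient quantization.

**Corollary 9.** *Let Assumptions 1–3 hold and let $N\ge3$. The schedule $K_t=2$, $\delta_t=4\sigma\eta_t$, with a suitable $\eta_t\asymp1/t$, gives $\mathbb EF(w_t)-F(w^*)=O(1/t)$.*

**Proof.** The step is $\Delta=z_1/2$. Let $v=\mathbb E\Delta$ and $p=\nabla F(w)$. If $|p_j|\le3\sigma$, there is no clipping and $v_j=-\eta p_j/2$. Otherwise $v_j$ has the sign of $-p_j$, and $\sigma\eta\le|v_j|\le\eta|p_j|/2$. So Lemma 5 applies with $X=F-F(w^*)$, $S=\sigma$, $\gamma=\eta$, $\varepsilon^2=L\eta d$ and $A=N^2$. It gives

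$$\mathbb EV(w_{t+1})\le(1-c\mu\eta_t)\mathbb EV(w_t)+CLd\sigma^2\eta_t^2,$$

with $c,C$ depending on $N$. Take $\eta_t=2/(c\mu(t+t_0))$ with $t_0$ large, and use induction. ∎

## 5. Lower bounds

We now show that the exponents in Corollaries 8 and 9 cannot be improved for odd and even $N$ respectively. One scalar problem serves for both:

$$f_\xi(w)=\tfrac12w^2+\tfrac12w_+^2+\xi w,\qquad\xi\text{ uniform on }[-1,1].\tag{8}$$

It satisfies Assumptions 1–3 with $w^*=0$, $\mu=\sigma=1$ and $L=\rho=2$. Write $h(w)=F'(w)=w+w_+$. In this section, constants may depend on $N$ and on nothing else.

Consider one epoch with $\eta\le\frac12$. Let $m(w)$ be the mean of $\bar z$ when the center is $w$, and define

$$\alpha=\min\{\eta K,\delta,1\},\qquad\beta=-m(0),\qquad\omega=\inf_{|w|\le1/8}\operatorname{Var}(\bar z\mid w).$$

The next lemma says that $\alpha$ limits the contraction achieved by the epoch. Any contraction costs either downward bias $\beta$ or variance $\omega$.

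**Lemma 10.** *For problem (8):*

*(a) $m$ is $C\alpha$-Lipschitz;*

*(b) $\beta\ge0$ and $\alpha^2\le C(\beta+\omega)$;*

*(c) if $N$ is even, then $\alpha\le C(\beta+\sqrt\omega)$.*

**Proof.** Put $\ell=\min\{\eta,\delta\}$ and $\alpha_0=1/(8N)$. We couple chains by giving them the same $\xi$ and $U$ at each step. Since $\eta\le\frac12$, the update is nondecreasing in $z$ and nonincreasing in $w$.

Suppose $h(w+z)\le\frac14$. Then a down move has probability at most $2\ell/\delta$. Unless $z$ is the top level, an up move has probability at least $\ell/(16\delta)$, as the event $\xi\le-\frac12$ shows. Since $N$ consecutive up moves reach the top,

$$\text{if }h\le\tfrac14\text{ on the grid, the top is reached from any level in mean time at most }C\delta/\ell.\tag{9}$$

The mirror statements hold when $h\ge-\frac14$.

**(a)** Let $w'=w+\Delta$ with $\Delta>0$. The gap $G_k=z_k-z_k'$ between the two chains is nonnegative, and

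$$\mathbb EG_{k+1}\le(1-\eta)\mathbb EG_k+2\eta\Delta.$$

Hence $\mathbb EG_k\le2\Delta\min\{\eta K,1\}$. It remains to prove $\mathbb EG_k\le C\delta\Delta$ when $\delta<\alpha_0$.

In that case $h$ varies by at most $\frac14$ on the grid, so (9) or its mirror applies at $w'$. By monotonicity, all coupled chains with center $w'$ merge by a time $\tau$ with $\mathbb E\tau\le C\delta/\ell$.

Compare two runs that switch the center from $w$ to $w'$ just before and just after step $l$. The function $x\mapsto\mathbb E\Pi(x-\eta\xi)$ has slope at most $\min\{1,N\delta/(2\eta)\}$. So that step creates an expected gap of at most $N\ell\Delta$, and a nonzero gap with probability at most $N\ell\Delta/\delta$. Afterwards the gap is at most $N\delta$ until the runs merge. Summing over $l<k$ gives $\mathbb EG_k\le N^2\ell\Delta\,\mathbb E\tau\le C\delta\Delta$.

**(b)** Let $w=0$. Let $z_k^\circ$ be the coupled chain with stochastic gradient $z+\xi$ on the symmetric grid $\delta\{-\lfloor N/2\rfloor,\dots,\lfloor N/2\rfloor\}$. By symmetry, $\mathbb Ez_k^\circ=0$. Its one-step map $\mathcal T^\circ$ is monotone and dominates the map $\mathcal T$ of $z_k$. So $G_k:=z_k^\circ-z_k\ge0$, and $\beta=\frac1K\sum_{k<K}\mathbb EG_k\ge0$.

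Put $q=\min\{1,2\eta(1+N\delta)/\delta\}$. With probability at least $1-q$, the map $\mathcal T^\circ$ moves neither $z_k$ nor $z_k^\circ$. Thus

$$\mathbb EG_{k+1}\ge(1-q)\mathbb EG_k+\mathbb Eg(z_k),\qquad g(z):=\mathbb E[\mathcal T^\circ z-\mathcal Tz]\ge0.\tag{10}$$

For a level $z>0$, the slope of $\mathbb E\Pi(x-\eta\xi)$ on $[0,z]$ is at least $\ell/(2\eta)$. Comparing its values at $(1-\eta)z$ and $(1-2\eta)z$ gives $g(z)\ge\ell z_+/2$.

Let $p_k=\Pr(z_k^\circ\ne0)$. Then $\mathbb E(z_k)_+\ge\delta p_k/2-\mathbb EG_k$. Also, $z_k^\circ$ leaves zero with probability at least $\ell/(2\delta)$. Since $q\ge\max\{\ell,\ell/\delta\}$,

$$\mathbb EG_{k+1}\ge(1-2q)\mathbb EG_k+\frac{\ell\delta}4p_k,\qquad p_{k+1}\ge(1-2q)p_k+\frac\ell{2\delta}.$$

For any nonnegative sequence with $x_{k+1}\ge(1-2q)x_k+b_k$, summing twice gives

$$(1+2qK)\sum_{k<n}x_k\ge\sum_{l<n}\sum_{k<l}b_k\qquad(n\le K).\tag{11}$$

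Applying this to $p_k$ and then to $\mathbb EG_k$ yields

$$K\beta\ge\frac{\ell^2}{8(1+2qK)^2}\binom K3.$$

We have $\ell K\ge\alpha$ and $\ell/q\ge c\min\{\delta,1\}$. Hence $\beta\ge c\alpha^2$ for $K\ge3$.

If $K=2$ and $|w|\le\frac18$, then $\mathbb E[z_1\mid\xi]$ is at least $\ell/4$ for $\xi\le-\frac12$, and at most $-\ell/4$ for $\xi\ge\frac12$. So $\omega\ge c\ell^2\ge c\alpha^2$.

**(c)** The proof of (b) settles the cases $K=2$ and $\alpha\ge\alpha_0$. Assume $\alpha<\alpha_0$. Put $J=\ell K/\delta$, and let $J_0\ge1$ be a large constant.

*Case $J>J_0$.* Here $\alpha=\delta<\alpha_0$ and $q\le3\ell/\delta$. Take $w=0$. The chain $z^\circ$ has one extra level on top, so the event $\xi\le-\frac12$ shows that $g\ge\ell/16$ at the top level of $z$.

The chain $z$ reaches that level as in (9), and leaves it with probability at most $2\ell/\delta$ per step. In each block of $\lceil C\delta/\ell\rceil$ steps it therefore spends at least $c\delta/\ell$ steps there in expectation. If $J_0$ is large, this gives $\sum_{k<l}\mathbb Eg(z_k)\ge c\ell K$ for all $l\ge K/2$. By (10) and (11),

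$$\beta\ge\frac{c\ell K}{1+6J}\ge c\delta=c\alpha.$$

*Case $J\le J_0$.* Let $|w|\le\frac18$. At each step, a move in a given direction has probability at most $\min\{\frac34,C/K\}$. Indeed, if $\delta<\alpha_0$, then $|h|\le\frac12$ on the grid, and the probability is at most $\min\{\frac34,2\ell/\delta\}$. Otherwise $\eta K<\alpha_0$, and it is at most $\eta(\frac54+N\delta)/\delta\le11/(8K)$.

Condition each step on not moving down. Every path of this conditioned chain has at least $c$ times its probability under the original chain. Conditioning only raises the probability of an up move from zero. So the event that there is no down move, and some up move in the first $\lfloor K/2\rfloor$ steps, has probability at least

$$c\Big(1-\big(1-\tfrac\ell{16\delta}\big)^{\lfloor K/2\rfloor}\Big)\ge cJ.$$

On this event $\bar z\ge\delta/2$. In the same way, $\bar z\le-\delta/2$ with probability at least $cJ$. Hence $\omega\ge cJ\delta^2=c\delta\ell K\ge c\alpha^2$. ∎

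**Theorem 11.** *Let $\nu=2$ for odd $N$ and $\nu=1$ for even $N$. There is $c_N>0$ such that, on problem (8), every $w_0$ and every schedule with $\eta_t\le1/L$ satisfy*

$$\limsup_{t\to\infty}\;t^\nu\big(\mathbb EF(w_t)-F(w^*)\big)\ge c_N.$$

**Proof.** Since $F(w)-F(w^*)\ge w^2/2$, it suffices to rule out, for a small constant $\epsilon$, that $\mathbb Ew_t^2\le\epsilon^2t^{-\nu}$ for all large $t$. Suppose this bound holds. For large $l$ we have $\Pr(|w_l|\le\frac18)\ge\frac12$, so Lemma 10(a) gives

$$\mathbb Ew_{l+1}\le\mathbb Ew_l-\beta_l+C\alpha_l\mathbb E|w_l|,\qquad\operatorname{Var}w_{l+1}\ge(1-C\alpha_l)\operatorname{Var}w_l+\frac{\omega_l}2.\tag{12}$$

Let all sums run over $t\le l<2t$, and put $A_t=\sum\alpha_l$ and $u=\epsilon t^{-\nu/2}$. Summing (12) gives

$$\sum\beta_l\le C(1+A_t)u,\qquad\sum\omega_l\le C(1+A_t)u^2.$$

For odd $N$, Lemma 10(b) and Cauchy–Schwarz give

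$$A_t^2\le t\sum\alpha_l^2\le C\epsilon(1+A_t).$$

For even $N$, Lemma 10(c) gives

$$A_t\le C\sum\beta_l+C\Big(t\sum\omega_l\Big)^{1/2}\le C\epsilon(1+A_t).$$

In both cases $A_t$ is as small as we wish when $\epsilon$ is small. By (12), $\operatorname{Var}w_{2t}\ge\frac34\operatorname{Var}w_t$ for all large $t$.

These variances are positive. Indeed, if $|w|\le\frac18$ and every $\xi$ in the epoch is at most $-\frac12$, then all $z_k\ge0$, and $z_1>0$ with positive probability. The mirror event gives $\bar z<0$.

Therefore $\operatorname{Var}w_{2^kt}\ge(3/4)^k\operatorname{Var}w_t>0$ for all $k$. This contradicts $\operatorname{Var}w_{2^kt}\le\epsilon^22^{-k}/t$. ∎

Consequently, a schedule with error $O(1/T)$ must, for infinitely many $T$, have used $\Omega(T)$ epochs on an even grid and $\Omega(\sqrt T)$ epochs on an odd one. Corollaries 9 and 8 attain these orders. In the distributed algorithm of Zhao et al., each epoch ends with a full-precision broadcast. Deleting one level therefore reduces the number of such broadcasts needed for the optimal rate from $\Theta(T)$ to $\Theta(\sqrt T)$.

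## 6. Conclusion

With a fixed number of bits and its original schedule, QESGD solves an expectile equation in place of the training problem. At eight bits the bias is very small on well-conditioned problems, which is consistent with the experiments of Zhao et al. A symmetric grid removes it, and three levels attain the optimal rate in the number of gradients.

Two gaps remain. For even $N$, we prove convergence to $w^\circ$ only under (6), although $w^\circ$ exists whenever $\theta^2\kappa<1$. The lower bound concerns infinite schedules fixed in advance, and it does not determine the dependence on $N$.

## References

A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

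A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

I. Colbert, E. Dash, P. Monteagudo-Lago, et al. Signed symmetric quantization for few-bit integers. arXiv:2607.08779, 2026.

C. De Sa, M. Leszczynski, J. Zhang, A. Marzoev, C. Aberger, K. Olukotun and C. Ré. High-accuracy low-precision training. arXiv:1803.03383, 2018.

T. Gokmen and W. Haensch. Algorithm for training neural networks on resistive device arrays. *Frontiers in Neuroscience*, 2020.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

E. Hazan and S. Kale. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

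W. Newey and J. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.

M. Nikdan, A. Zandieh, D. Alistarh and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

C. Philippenko and A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. *NeurIPS*, 2021.

A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

W. Wen, C. Xu, F. Yan, C. Wu, Y. Wang, Y. Chen and H. Li. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

Z. Wu, T. Gokmen, M. Rasch and T. Chen. Towards exact gradient-based training on analog in-memory computing. arXiv:2406.12774, 2024.

Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe and T. Chen. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. arXiv:2502.06309, 2025.

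G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson and C. De Sa. SWALP: Stochastic weight averaging in low-precision training. *ICML*, 2019.

S.-Y. Zhao, H. Gao and W.-J. Li. Quantized Epoch-SGD for communication-efficient distributed learning. arXiv:1901.03040, 2019.
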